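\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\eins}{{\mathbf 1}}

\begin{document}

\title[The exact horizon of sequential kernel detection]
{The exact horizon of sequential kernel detection for dependent processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A monitoring scheme should signal a change with a predictable delay, however late the change occurs. For sequential kernel smoothers with bandwidth $h\to\infty$, Steland obtained a strong law for the normed delay, assuming a fixed change-point, Cram\'er's condition and $\sum k^4\alpha(k)<\infty$. We show that integrability and ergodicity suffice, and that the law then holds uniformly over all change-points of order $h$. For longer horizons, up to $\exp(h^\gamma)$ with $\gamma<1$, we give an integral test which is necessary and sufficient for the uniform strong law to hold for all stationary errors with a given marginal distribution and a given strong mixing rate. Both the distribution and the rate are arbitrary. A second test characterizes complete convergence. The tests are evaluated in several examples.
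\end{abstract}

\maketitle

\section*{Introduction}

In sequential monitoring one observes a time series and has to raise an alarm soon after its mean leaves the target value. A production line, a portfolio or a physiological signal may stay in control for a long time before this happens. The change then occurs much later than the length of the data window used by the detector. Such data are also serially dependent and often heavy-tailed, so that a cluster of large errors can be mistaken for a change. It is therefore important to know how long an approximation of the delay remains valid.

We study this question for the model
$$
  Y_i=\eins(i\ge q)\,m_0([i-q]/h)+\epsilon_i,\qquad i\in\N,
$$
with change-point $q$, generic alternative $m_0$ and stationary errors $\{\epsilon_i\}$. An alarm is given when a kernel smoother with bandwidth $h$ exceeds a threshold. The normed delay $\rho_h(q)$ is the delay divided by $h$.

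For level shifts, a strong law for the normed delay is due to Brodsky and Darkhovsky (1993). Steland (2005, Theorem 2.2) treated gradual changes under strong mixing. His theorem states that $\rho_h(q)$ converges almost surely, and even completely, to a constant $\rho_0$, provided that $q$ is fixed, the errors have an exponential moment and $\sum k^4\alpha(k)<\infty$. Related work on these smoothers gives functional central limit theorems (Steland, 2004) and bandwidth selectors (Steland, 2010), for monitoring periods proportional to $h$. Delays of other detectors for dependent data are studied, for instance, by Pergamenchtchikov and Tartakovsky (2015) and Boniece, Horv\'ath and Trapani (2026).

Late change-points lead to the problem of moving averages. For independent variables their convergence is governed by moment conditions, see Lai (1974) and Lanzinger (1998). For ergodic sequences it can fail once the distance of the window from the origin is of larger order than its length, see Bellow, Jones and Rosenblatt (1990) and Adams and Rosenblatt (2023). Under strong mixing the closest results concern partial sums. Rio (1995) proved Marcinkiewicz--Zygmund laws under a quantile condition and showed its optimality for power-type mixing rates. Deviation bounds were obtained by Rio (2000, Theorem 6.2) and, for semiexponential tails and rates, by Merlev\`ede, Peligrad and Rio (2011). These bounds lead to sufficient conditions for particular horizons. We are not aware of an exact criterion for general distributions and rates.

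Our main result is such a criterion. Let $Q$ be the quantile function of $|\epsilon_1|$, let $\ell$ be the inverse of the mixing rate, and let $L$ be a non-decreasing function subject to the subexponential growth condition (L) below. Then
$$
  \max_{1\le q\le hL(h)}|\rho_h(q)-\rho_0|\to0\qquad\text{a.s.}
$$
holds for all error sequences with the given marginal distribution and mixing rate, and all regular thresholds, if and only if
$$
  \int_0^1Q(u)\,L\bigl(C\,\ell(u)Q(u)\bigr)\,du<\infty\qquad\text{for every }C>0 .
$$
For bounded $L$ this says $E|\epsilon_1|<\infty$. In that case, which contains Steland's setting, the law follows from the ergodic theorem, and neither an exponential moment nor a mixing rate is needed. Under Steland's assumptions on the errors, the law holds uniformly in $q\le h^p$ for every $p<6$. For complete convergence at a fixed change-point, $\sum k^4\alpha(k)<\infty$ can be replaced by $\sum\alpha(k)\log^2k<\infty$. Regularity excludes only countably many thresholds. It is not assumed in Steland (2005), but Remark~\ref{RemReg} shows that it is needed there too.

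Section~\ref{defs} fixes the procedure and the assumptions. In Section~\ref{Asymptotics} we prove a large deviation bound and the uniform strong law. Section~\ref{Optimal} establishes the converse, and Section~\ref{Examples} contains the examples.

\section{The detection procedure and assumptions}\label{defs}

Let $h\ge1$, $c>0$ and $K_h(z)=K(z/h)/h$. The smoother, the stopping time and the normed delay are
$$
  \widehat m_{nh}=\sum_{i=1}^nK_h(n-i)Y_i,\qquad
  N_h(q)=\inf\{n\in\N:|\widehat m_{nh}|>c\},\qquad
  \rho_h(q)=\frac{(N_h(q)-q)^+}{h}.
$$
The kernel $K:[0,\infty)\to[0,\infty)$ and the alternative $m_0:[0,\infty)\to\R$ are Riemann integrable on compact intervals. Hence
$$
  \Psi(\rho)=\int_0^\rho K(\rho-s)m_0(s)\,ds
$$
is continuous with $\Psi(0)=0$. We assume $\Psi\not\equiv0$ and put
$$
  \rho_0=\inf\{\rho>0:|\Psi(\rho)|=c\}>0 .
$$

\begin{definition}
The threshold $c$ is {\em regular} if $\rho_0=\inf\{\rho>0:|\Psi(\rho)|>c\}<\infty$.
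\end{definition}

The open intervals between the two infima are disjoint for different $c$. Thus all but countably many $c<\sup|\Psi|$ are regular.

On long horizons the tail of $K$ matters. Let $\overline K_l$ and $\underline K_l$ be the supremum and the infimum of $K$ on $[l\theta,(l+1)\theta)$. We then require direct Riemann integrability.
\begin{itemize}
\item[(K)] $C_\theta=\sum_{l\ge0}\overline K_l<\infty$ for all $\theta>0$, and $\omega(\theta)=\theta\sum_{l\ge0}(\overline K_l-\underline K_l)\to0$ as $\theta\to0$.
\end{itemize}
This holds if $K$ has compact support, and for the Gaussian and Laplace kernels.

The errors $\{\epsilon_i:i\in\Z\}$ are strictly stationary. Their marginal distribution $F$ has mean zero, and $\mu=E|\epsilon_1|\in(0,\infty)$. Put
$$
  \alpha(k)=\sup\bigl\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(\epsilon_i,i\le0),\ B\in\sigma(\epsilon_i,i\ge k)\bigr\}.
$$
A {\em mixing rate} is a non-increasing sequence $a(k)\to0$. We write $\calE(F,a)$ for the class of stationary sequences with marginal $F$ and $\alpha(k)\le a(k)$ for all $k\ge1$. Its members are ergodic. Following Doukhan, Massart and Rio (1994), define for $0<u<1$
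$$
  Q(u)=\inf\{x\ge0:P(|\epsilon_1|>x)\le u\},\qquad
  \ell(u)=\min\{k\ge1:a(k)\le u\},
$$
and let
$$
  R(u)=\ell(u)Q(u),\qquad \Lambda(y)=\int_0^1Q(u)\eins(R(u)>y)\,du .
$$
These four functions are non-increasing.

The {\em horizon} is $T(h)=hL(h)$, where $L:[0,\infty)\to[1,\infty)$ is continuous and non-decreasing. The growth condition is
\begin{itemize}
\item[(L)] for some $\gamma\in(0,1)$, the function $x^{-\gamma}\log L(x)$ is eventually non-increasing.
\end{itemize}
It is preserved if $L$ is multiplied by a constant larger than one or by $1+x$. The two integral tests are
\begin{align}
  \int_0^1Q(u)\,L(CR(u))\,du&<\infty\qquad\text{for all }C>0,\tag{A}\\
  \int_0^1Q(u)R(u)\,L(CR(u))\,du&<\infty\qquad\text{for all }C>0.\tag{B}
\end{align}
Note that (B) is equivalent to (A) for the function $(1+x)L(x)$.

\section{Uniform asymptotics for the normed delay}\label{Asymptotics}

Throughout this section $\{X_i\}$ is one of the three sequences $\{\epsilon_i\}$, $\{-\epsilon_i\}$, $\{|\epsilon_i|\}$. Thus $X_i\le|\epsilon_i|$ and $EX_1\ge0$. For $b>EX_1$ put
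$$
  W_n=\max_{0\le j\le n}\sum_{i=1}^j(X_i-b),\qquad p_n(x)=P(W_n>x).
$$
We start with an inequality of the type introduced by Hoffmann-J{\o}rgensen (1974) for independent variables. Choosing the truncation level by means of $R$ is an idea of Rio (1995, 2000).

\begin{lemma}\label{HJ}
Let $\{\epsilon_i\}\in\calE(F,a)$ and fix $u_0\in(0,1)$ with $Q(u_0)>0$. If $x>0$, $p_n(x)\le1/2$ and $y\ge R(u_0)$, then
\begin{equation}\label{HJ1}
  p_n(2x+3y)\le p_n(x)^2+3n\Lambda(y)/y .
\end{equation}
If also $x\ge R(u_0)$, then
\begin{equation}\label{HJ2}
  E(W_n-4x)^+\le6x\,p_n(x)^2+13n\Lambda(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $v=\inf\{u:R(u)\le y\}\le u_0$ and $M=Q(v+)>0$. Then $\ell(v+)M\le y$ and $\Lambda(y)=\int_0^vQ(u)\,du\ge vM$. The integer $k=\lfloor y/M\rfloor$ satisfies $k\ge\ell(v+)\ge1$. Hence $a(k)\le v$ and $k\ge y/(2M)$, which gives
\begin{equation}\label{choice}
  kM\le y,\qquad a(k)/k\le2\Lambda(y)/y,\qquad E(X_1-M)^+\le\Lambda(y).
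\end{equation}
Put $V_j=\sum_{i=1}^j(\min\{X_i,M\}-b)$ and $\Gamma=\sum_{i=1}^n(X_i-M)^+$. Starting from $\sigma_0=0$, define
$$
  \tau_r=\min\{j\in(\sigma_{r-1},n]:V_j-V_{\sigma_{r-1}}>x\},\qquad
  \sigma_r=k\lceil\tau_r/k\rceil+k,
$$
as long as the minimum exists. Let $H$ be the number of times $\tau_r$ so defined. The increments of $V$ are at most $M$, and $\sigma_r-(\tau_r-1)\le2k$. Therefore $V_j-V_{\sigma_{r-1}}\le x+2y$ for $\sigma_{r-1}\le j\le\sigma_r$, and
\begin{equation}\label{path}
  W_n\le H(x+2y)+x+\Gamma .
\end{equation}

For a positive multiple $s<n$ of $k$, let
$$
  A_s=\{\sigma_r=s\text{ for some }r\ge1\},\qquad
  A'_s=\Bigl\{\max_{s<j\le n}(V_j-V_s)>x\Bigr\}.
$$
The events $A_s$ and $\{\sigma_1=s\}$ are determined by $X_1,\dots,X_{s-k}$. The event $A'_s$ is determined by $X_{s+1},\dots,X_n$. Write $p=p_n(x)$. Since truncation decreases the increments, $P(A'_s)\le p$ and $P(H\ge1)\le p$. There are at most $n/k$ values of $s$, so
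$$
  P(H\ge2)=\sum_sP(\{\sigma_1=s\}\cap A'_s)\le p^2+na(k)/k .
$$
Together with (\ref{choice}), (\ref{path}) and $P(\Gamma>y)\le n\Lambda(y)/y$, this proves (\ref{HJ1}). In the same way,
$$
  E(H-1)^+=\sum_sP(A_s\cap A'_s)\le p\,EH+na(k)/k .
$$
As $EH\le p+E(H-1)^+$ and $p\le1/2$, we obtain $E(H-1)^+\le2p^2+4n\Lambda(y)/y$. For $y=x$, (\ref{path}) gives $(W_n-4x)^+\le3x(H-1)^++\Gamma$, and (\ref{HJ2}) follows.
\end{proof}

Iterating the lemma gives the large deviation bound we need. The geometrically shrinking gaps in its proof play the same role as those in the Cantor construction of Merlev\`ede, Peligrad and Rio (2011).

\begin{theorem}\label{LD}
Let $\{\epsilon_i\}\in\calE(F,a)$ and assume {\rm(L)} and {\rm(A)}. For each $\delta\in(0,1)$ and $C>0$, and all sufficiently large $n$,
$$
  E\Bigl(\frac1n\sum_{i=1}^nX_i-EX_1-\delta\Bigr)^+\le13\,\Lambda(\delta n/8)+L(Cn)^{-2}.
$$
\end{theorem}

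\begin{proof}
Replacing $L$ by $eL$, we may assume $t=\log L(Cn)\ge1$. Take $b=EX_1+\delta/2$. The left side is at most $n^{-1}E(W_n-\delta n/2)^+$. By (\ref{HJ2}) it suffices to show $p_n(\delta n/8)\le e^{-t}$.

Fix $\beta\in(1,1/\gamma)$ and put $J=\lfloor\log_2t\rfloor$. For $\eta>0$ define
$$
  x_J=\eta n2^{-J},\qquad y_i=\eta n2^{-i\beta},\qquad x_i=2x_{i+1}+3y_i\qquad(0\le i<J).
$$
Then $x_0=\eta n(1+3\sum_{i<J}2^{i(1-\beta)})$. We fix $\eta$, depending only on $\delta$ and $\beta$, such that $x_0\le\delta n/8$. By (L) we have $t=O(n^\gamma)$. Hence $x_J$ and all $y_i$ are at least $\eta nt^{-\beta}\to\infty$.

Condition (A) implies
$$
  L(Cy/\eta)\Lambda(y)\le\int_0^1Q\,L(CR/\eta)\eins(R>y)\,du\to0,\qquad y\to\infty .
$$
By (L) and the inequality $zw\ge z+w-1$ for $z,w\ge1$, we have for large $n$
$$
  \log L(Cy_i/\eta)\ge t2^{-i\beta\gamma}\ge t2^{-i}+2^{i(1-\beta\gamma)}-1 .
$$
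Since $2^{i\beta}\exp(-2^{i(1-\beta\gamma)})$ is bounded in $i$, it follows that for large $n$ and all $i<J$
$$
  3n\Lambda(y_i)/y_i=3\eta^{-1}2^{i\beta}\Lambda(y_i)\le\tfrac14\exp(-t2^{-i}).
$$
By the ergodic theorem $\sup_nW_n<\infty$ a.s. Therefore $p_n(x_J)\le\frac12e^{-2}\le\frac12\exp(-t2^{-J})$ for large $n$. Downward induction using (\ref{HJ1}) now gives $p_n(x_i)\le\frac12\exp(-t2^{-i})$ for $i=J,\dots,0$. The case $i=0$ completes the proof.
\end{proof}

To reach the exact condition, all bandwidths with comparable values of $L$ have to be treated at once. We use the maximal ergodic inequality for cones (cf.\ Bellow, Jones and Rosenblatt, 1990), and include its proof since the dependence on $B$ is essential.

\begin{lemma}\label{Cone}
Let $\{\xi_r\}$ be stationary and non-negative, $B\ge1$ and $\delta>0$. Then
$$
  P\bigl(\xi_{j+1}+\dots+\xi_{j+s}>\delta s\ \text{ for some }s\ge1,\ 0\le j\le Bs\bigr)\le3B\,E\xi_1/\delta .
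$$
\end{lemma}

\begin{proof}
Call $z\in\{1,\dots,N\}$ bad if, for some $s\le s_0$ and $0\le j\le Bs$, the sum of the $\xi_r$ over $I_z=\{z+j+1,\dots,z+j+s\}$ exceeds $\delta s$. Fix one such interval for each bad $z$, and select a disjoint subfamily greedily in order of decreasing length. Each $I_z$ meets a selected interval $I$ with $|I|\ge|I_z|$, and then $\min I-(B+1)|I|\le z<\max I$. So the number of bad points is at most
$$
  (B+2)\sum_{I\text{ selected}}|I|\le\frac{3B}{\delta}\sum_{1\le r\le N+(B+1)s_0}\xi_r .
$$
Take expectations, divide by $N$, and let first $N\to\infty$ and then $s_0\to\infty$.
\end{proof}

Our main result concerns the worst deviation within the horizon,
$$
  D_h=\max_{1\le q\le T(h)}|\rho_h(q)-\rho_0| .
$$

\begin{theorem}\label{Main}
Let $c$ be regular. If $L$ is unbounded, assume {\rm(K)}.
\begin{itemize}
\item[(i)] If $L$ is bounded and $\{\epsilon_i\}$ is ergodic, then $D_h\to0$ a.s., as $h\to\infty$.
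\item[(ii)] If $\{\epsilon_i\}\in\calE(F,a)$ and {\rm(L)}, {\rm(A)} hold, then $D_h\to0$ a.s., as $h\to\infty$.
\item[(iii)] If $\{\epsilon_i\}\in\calE(F,a)$ and {\rm(L)}, {\rm(B)} hold, then $\sum_{h\in\N}P(D_h>\eta)<\infty$ for all $\eta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
{\em Step 1: moving sums.} Define
$$
  \Delta_h(T)=\max_X\max_I\frac1h\sum_{i\in I}(X_i-EX_1).
$$
Here $X$ runs through the three sequences, and $I$ through the possibly empty integer intervals in $[1,T]$ with $|I|\le h$. We claim that $\Delta_h(T(h))\to0$ a.s.\ in cases (i) and (ii), and completely in case (iii). For bounded $L$ the a.s.\ statement follows from Birkhoff's theorem, which gives $\max_{j\le T(h)}|\sum_{i\le j}(X_i-EX_1)|=o(h)$.

For the remaining cases fix $\delta\in(0,1)$, a large $h_0$ and $B\ge1$. Divide $\N$ into consecutive blocks of length $d=\lfloor\delta h_0\rfloor\ge\delta h_0/2$. Let $\overline X_r$ be the average of $X$ over block $r$, and put
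$$
  \xi_r=\sum_X(\overline X_r-EX_1-\delta)^+ .
$$
Let $h\ge h_0$ and let $I\subset[1,Bh]$ be an integer interval with $|I|\le h$. A block contained in $I$ contributes at most $d(\delta+\xi_r)$ to $\sum_{i\in I}(X_i-EX_1)$. At most two further blocks meet $I$. Each contributes at most $d(\mu+\delta+\xi_r)$, because $X_i-EX_1\le|\epsilon_i|$. The indices of all these blocks lie in $\{j+1,\dots,j+s\}$ with $s=\lfloor3h/d\rfloor$ and some $0\le j\le Bh/d\le Bs$. Thus
$$
  \frac1h\sum_{i\in I}(X_i-EX_1)\le(3+2\mu)\delta+\frac3s(\xi_{j+1}+\dots+\xi_{j+s}).
$$
Apply Lemma~\ref{Cone}, and bound $E\xi_1$ by Theorem~\ref{LD} with $n=d$ and $C=2/\delta$. Writing $C'=16/\delta^2$, we obtain for all large $h_0$ and all $B\ge1$
\begin{equation}\label{key}
  P\Bigl(\sup_{h\ge h_0}\Delta_h(Bh)>(6+2\mu)\delta\Bigr)
  \le\frac{117B}{\delta}\bigl\{\Lambda(h_0/C')+L(h_0)^{-2}\bigr\}.
\end{equation}

In case (ii) with $L$ unbounded, choose $h_m$ with $L(h_m)=2^m$ for large $m$. On $[h_m,h_{m+1}]$ we have $T(h)\le2^{m+1}h$. Use (\ref{key}) with $h_m$ in place of $h_0$ and $B=2^{m+1}$. The resulting bounds are summable, since
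$$
  \sum_m2^m\Lambda(h_m/C')=\int_0^1Q\sum_{m:\,h_m<C'R}2^m\,du\le2\int_0^1Q\,L(C'R)\,du<\infty .
$$
As $\delta$ is arbitrary, the claim follows from the Borel--Cantelli lemma.

In case (iii), (\ref{key}) holds with $(1+x)L(x)$ in place of $L(x)$. Take $h_0=h$ and $B=L(h)$. The claim follows from $\sum h^{-2}<\infty$ and
$$
  \sum_{h\in\N}L(h)\Lambda(h/C')\le C'\int_0^1QR\,L(C'R)\,du<\infty .
$$

{\em Step 2: the smoothed errors.} Put $Z_{nh}=\sum_{i=1}^nK_h(n-i)\epsilon_i$ and $T'(h)=(1+2\rho_0)T(h)$. Only times $n\le T'(h)$ will be used. If $L$ is bounded we may therefore set $K$ to zero outside a large compact interval, so (K) holds in all cases.

Let $\theta\le1/2$, $h\ge1/\theta$, and let $I\subset[1,n]$ be an integer interval. The intervals $I_l=\{i\in I:l\theta\le(n-i)/h<(l+1)\theta\}$ have at most $2\theta h\le h$ elements, and
\begin{equation}\label{step}
  \Bigl|\sum_{i\in I}K_h(n-i)\epsilon_i\Bigr|
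  \le\frac1h\sum_{l\ge0}\Bigl\{\underline K_l\Bigl|\sum_{i\in I_l}\epsilon_i\Bigr|
  +(\overline K_l-\underline K_l)\sum_{i\in I_l}|\epsilon_i|\Bigr\}.
\end{equation}
Consequently
$$
  Z_h^*:=\max_{n\le T'(h)}|Z_{nh}|\le C_\theta\,\Delta_h(T'(h))+2\mu\,\omega(\theta).
$$
Step 1 applies to $(1+2\rho_0)L$, and $\omega(\theta)$ can be made arbitrarily small. Hence $Z_h^*\to0$ a.s.\ in cases (i) and (ii), and completely in case (iii).

{\em Step 3: the delay.} We have $\widehat m_{nh}=\Psi_h(n-q)+Z_{nh}$, where
$$
  \Psi_h(j)=\frac1h\sum_{i=0}^jK([j-i]/h)\,m_0(i/h)
$$
and $\Psi_h(j)=0$ for $j<0$. For $0\le j\le2\rho_0h$,
$$
  |\Psi_h(j)-\Psi(j/h)|\le\|K\|\,\|m_0\|/h+\|m_0\|\,o_h(K)+\|K\|\,o_h(m_0).
$$
Here $\|\cdot\|$ is the supnorm on $[0,2\rho_0]$, and $o_h$ is the difference of the upper and lower Darboux sums on this interval for the grid $h^{-1}\Z$. The right side tends to zero.

Let $0<\eta<\rho_0$. There is $\kappa>0$ with $|\Psi|\le c-2\kappa$ on $[0,\rho_0-\eta]$. By regularity, after decreasing $\kappa$, there is also $\rho_1\in(\rho_0,\rho_0+\eta)$ with $|\Psi(\rho_1)|>c+2\kappa$. Let $h$ exceed a suitable non-random bound and suppose $Z_h^*\le\kappa$. Then, for every $q\le T(h)$, we have $|\widehat m_{nh}|\le c$ for all $n\le q+(\rho_0-\eta)h$, and $|\widehat m_{nh}|>c$ for $n=q+\lfloor\rho_1h\rfloor$. Thus $\{D_h>\eta\}\subset\{Z_h^*>\kappa\}$ for large $h$, and Step 2 completes the proof.
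\end{proof}

\begin{remark}\label{RemReg}
Regularity cannot be omitted, even under the assumptions of Steland (2005). Take $K(s)=(1-s)^+$, $m_0(s)=\min\{s,1\}$, $c=1/2$, $q=1$, $h\in\N$ and independent standard normal errors. Then $\rho_0=2$ and $0\le\Psi_h\le c+1/(2h)$. By Donsker's theorem and summation by parts, $\sqrt h\,Z_{\lfloor th\rfloor,h}$ converges weakly to a continuous centered Gaussian process $G(t)$ with $\operatorname{Var}G(2)>0$. For small $\eta>0$ we have $P(\max_{|t-2|\le\eta}G(t)<0)>1/4$. Since also $Z_h^*\to0$, it follows that $\liminf_hP(\rho_h(1)\ge2+\eta/2)\ge1/4$.
\end{remark}

\section{Optimal horizons}\label{Optimal}

We now show that neither test can be weakened, for any $F$ and any $a$. As in the counterexamples of Doukhan, Massart and Rio (1994), the obstruction consists of rare long runs of large values. We superpose such runs independently, which lets us meet the marginal distribution and the mixing bound exactly. Condition (L) is not needed.

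\begin{theorem}\label{Converse}
Assume {\rm(K)} and put $q_h=\lfloor T(h)\rfloor$.
\begin{itemize}
\item[(i)] If {\rm(A)} fails, there are $\{\epsilon_i\}\in\calE(F,a)$ and $c_0>0$ such that, for all $c\le c_0$,
$$
  P\bigl(N_h(q_h)<q_h\text{ for infinitely many }h\in\N\bigr)=1 .
$$
\item[(ii)] If {\rm(B)} fails and $K$ is bounded away from zero near the origin, there are $\{\epsilon_i\}\in\calE(F,a)$ and $c_0>0$ such that, for all $c\le c_0$,
$$
  \sum_{h\in\N}P(N_h(q_h)<q_h)=\infty .
$$
\end{itemize}
\end{theorem}

\begin{remark}
A false alarm $N_h(q_h)<q_h$ implies $D_h\ge\rho_0$. Under (K) and (L), therefore, (A) holds {\em if and only if} $D_h\to0$ a.s.\ for all sequences in $\calE(F,a)$ and all regular thresholds. For the kernels in (ii), (B) characterizes complete convergence in the same sense.
\end{remark}

\begin{proof}
Let $\Phi(x)=L(x)$ in case (i) and $\Phi(x)=xL(x)$ in case (ii). Fix $C$ with $\int_0^1Q\,\Phi(CR)\,du=\infty$. Define $Q_+$ and $Q_-$ like $Q$, with $\epsilon_1^+$ and $\epsilon_1^-$ in place of $|\epsilon_1|$. Since $Q(u)\le\max\{Q_+(u/2),Q_-(u/2)\}$ and $\ell(u)\le\ell(u/2)$, one of the integrals $\int_0^1Q_\pm\Phi(C\ell Q_\pm)\,du$ diverges. False alarms are unaffected by a change of sign of the errors. With $R_+=\ell Q_+$ we may thus assume
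\begin{equation}\label{div}
  \int_0^1Q_+(u)\,\Phi(CR_+(u))\,du=\infty .
\end{equation}
The integrand is non-increasing, so the divergence occurs at $0$. As $Q_+$ is integrable, $R_+(u)\to\infty$ for $u\to0$. Fix $u_0\in(0,1/2)$ with $g_0=Q_+(u_0)>0$.

{\em Step 1: the process.} Let $U_j$, $j\in\Z$, be i.i.d.\ with density $1/\ell(u)$ on $(0,u_0)$. The remaining mass, which is at least $1/2$, is put on an extra point $\dagger$. If $U_j\ne\dagger$, we say that $j$ covers the sites $j,\dots,j+\ell(U_j)-1$. For a Borel set $S\subset(0,u_0)$, the expected number of $j$ with $U_j\in S$ which cover a given site equals the Lebesgue measure of $S$. In particular each site is covered finitely often. At a covered site put
$$
  \epsilon_i=\max\{Q_+(U_j):j\text{ covers }i\}.
$$
The measure $\nu(S)=P(0\text{ is covered},\ \epsilon_0\in S)$ satisfies
$$
  \nu(S)\le\int_0^{u_0}\eins(Q_+(u)\in S)\,du\le F(S),
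$$
because $Q_+$ agrees on $(0,u_0)$ with the upper quantile function of $F$. At an uncovered site put $\epsilon_i=\zeta_i$, where the $\zeta_i$ are i.i.d.\ with law $(F-\nu)/(1-\nu(\R))$ and independent of $\{U_j\}$. Then $\{\epsilon_i\}$ is stationary with marginal $F$.

Construct $\epsilon_i'$, $i\ge k$, in the same way, but ignoring all $U_j$ with $j\le0$. This sequence is independent of $\{\epsilon_i:i\le0\}$. It coincides with $\{\epsilon_i:i\ge k\}$ unless some $j\le0$ covers $k$. Let $A$, $B$ be as in the definition of $\alpha(k)$, and let $B'$ be the event corresponding to $B$ for $\{\epsilon'_i\}$. Then
$$
  |P(A\cap B)-P(A)P(B)|=|E(\eins_A-P(A))(\eins_B-\eins_{B'})|
  \le\int_0^{u_0}\frac{(\ell(u)-k)^+}{\ell(u)}\,du\le a(k),
$$
since $\ell(u)>k$ if and only if $u<a(k)$. Thus $\{\epsilon_i\}\in\calE(F,a)$.

{\em Step 2: a heavy run causes an alarm.} Since $K$ has a positive lower Darboux sum, there are $s_0\ge0$, $\eta\in(0,1/4]$ and $\kappa>0$ with $K\ge\kappa$ on $[s_0,s_0+\eta]$. In case (ii) take $s_0=0$. Put
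$$
  n(j,h)=j+\lfloor(s_0+\eta)h\rfloor,\qquad c_0=\frac\kappa4\min\{1/C,\ g_0\eta\}.
$$
We claim that there are numbers $\pi_h\to0$ such that
\begin{equation}\label{alarm}
  P(Z_{n(j,h),h}>c_0\mid U_j=u)\ge1-\pi_h\qquad\text{whenever }j\ge1,\ h\le2CR_+(u).
\end{equation}
Write $n=n(j,h)$ and $I=[j,j+\ell(u)-1]\cap[1,n]$. Given $U_j=u$, we have $\epsilon_i\ge Q_+(u)\ge g_0$ on $I$. Moreover $K([n-i]/h)\ge\kappa$ for $0\le i-j\le\eta h-1$. If $\eta h\ge1$, the contribution of $I$ to $Z_{nh}$ is therefore at least
$$
  \kappa\,Q_+(u)\min\{\ell(u),\eta h/2\}/h\ge2c_0 .
$$
Let $Z'$ be the contribution of the fixed set $[1,n]\setminus I$, which consists of at most two intervals. It does not change if $U_j=u$ is replaced by $U_j=\dagger$. Hence
$$
  E(|Z'|\mid U_j=u)=E(|Z'|\mid U_j=\dagger)\le2E|Z'|
  \le\frac{4C_\theta}{h}\max_{r\le h}E\Bigl|\sum_{i=1}^r\epsilon_i\Bigr|+8\mu\,\omega(\theta),
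$$
where we used (\ref{step}). By the $L^1$ ergodic theorem and (K), the left side tends to zero uniformly in $j$ and $u$. Markov's inequality gives (\ref{alarm}).

We shall combine (\ref{alarm}) with a second moment bound. Let $A_j$ be finitely many independent events, $\lambda=\sum P(A_j)$, and let $E_j\subset A_j$ satisfy $P(E_j)\ge(1-\pi)P(A_j)$ with $\pi\le1$. Since $E(\sum\eins_{E_j})^2\le\lambda+\lambda^2$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{second}
  P\Bigl(\bigcup_jE_j\Bigr)\ge(1-\pi)^2\frac{\lambda}{1+\lambda}.
\end{equation}

{\em Step 3: proof of (i).} Put $h(u)=\lfloor2CR_+(u)\rfloor$ and
$$
  A_j=\{U_j\ne\dagger,\ T(h(U_j))\ge2j\},\qquad j\ge1 .
$$
These events are independent. For small $u$ we have $h(u)\ge CR_+(u)$, so (\ref{div}) gives
$$
  \sum_jP(A_j)=\int_0^{u_0}\frac{\lfloor T(h(u))/2\rfloor}{\ell(u)}\,du=\infty .
$$
Let $E_j$ be the part of $A_j$ on which $Z_{n(j,h),h}>c_0$ for $h=h(U_j)$. On $A_j$, the bandwidth $h(U_j)$ exceeds a non-random bound tending to infinity with $j$. Thus (\ref{alarm}) gives $P(E_j)\ge(1-o(1))P(A_j)$. By (\ref{second}), $P(\bigcup_{j\ge j_0}E_j)\to1$ as $j_0\to\infty$. So infinitely many $E_j$ occur a.s., and they involve infinitely many bandwidths. Since (A) fails, $L$ is unbounded. On $E_j$ with $j$ large we therefore have
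$$
  n(j,h)\le T(h)/2+(s_0+\eta)h<q_h ,
$$
and the alarm is false.

{\em Step 4: proof of (ii).} For fixed $h>4$ and $1\le j\le T(h)/2$ put
$$
  A_j=\{U_j\ne\dagger,\ 2CR_+(U_j)\ge h\},\qquad E_j=A_j\cap\{Z_{n(j,h),h}>c_0\}.
$$
Here $n(j,h)\le T(h)/2+h/4<q_h$. By (\ref{alarm}) and (\ref{second}), it suffices to show that the numbers $\lambda_h=\sum_jP(A_j)$ are not summable. We have
$$
  \sum_{h>4}\lambda_h=\int_0^{u_0}\frac1{\ell(u)}\sum_{4<h\le2CR_+(u)}\lfloor T(h)/2\rfloor\,du .
$$
Keep only the terms with $h\ge CR_+(u)$. For small $u$, the integrand is then at least a positive multiple of $Q_+R_+L(CR_+)$, and (\ref{div}) completes the proof.
\end{proof}

\begin{remark}\label{RemFixed}
For $L\equiv1$, (B) reads $\int_0^1\ell\,Q^2\,du<\infty$. If $K$ is as in (ii) and $m_0(0+)=0$, this condition is necessary even for a single fixed change-point $q$. Indeed, $c=|\Psi(\rho_0)|\le\rho_0\sup K\sup_{(0,\rho_0]}|m_0|$ shows that $c/\rho_0\to0$ as $c\to0$. Suppose (B) fails. For small $c$ take $\eta=12c/(\kappa g_0)$ in Step 2, so that $c_0=3c$ and $2\eta\le\rho_0/2$. In Step 4 use only $j\le\eta h$. For large $h$ we have $|\Psi_h|\le2c$ up to $\rho_0h$, so each $E_j$ forces an alarm by time $2\eta h$. Hence $\sum_hP(\rho_h(q)\le\rho_0/2)=\infty$.
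\end{remark}

\section{Examples}\label{Examples}

\begin{example}[Polynomial horizons]
For $L(h)=(1+h)^{p-1}$ with $p>1$, (A) becomes the condition of Rio (1995),
$$
  \int_0^1\ell(u)^{p-1}Q(u)^p\,du<\infty .
$$
For $p\ge1$, (B) is the same condition with $p+1$ in place of $p$. If $P(|\epsilon_1|>x)\asymp x^{-r}$ with $r>1$ and $a(k)=k^{-s}$, then (A) holds exactly for $p<r(s+1)/(r+s)$.

Under Cram\'er's condition we have $Q(u)=O(\log(2/u))$. Since $\ell(u)^{p-1}\asymp1+\sum_kk^{p-2}\eins(u<a(k))$, (A) follows from $\sum_kk^{p-2}a(k)\log^p(2/a(k))<\infty$. The terms with $a(k)\le k^{-2p}$ are always summable. Taking $a=\alpha$, it therefore suffices that
$$
  \sum_kk^{p-2}\alpha(k)\log^pk<\infty .
$$
Thus $\sum k^4\alpha(k)<\infty$ gives a.s.\ convergence uniformly in $q\le h^p$ for all $p<6$, and complete convergence for all $p<5$. For $q=O(h)$, complete convergence already holds if $\sum\alpha(k)\log^2k<\infty$.
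\end{example}

\begin{example}[Almost linear horizons]
For bounded errors, $a(k)=\log^{-s}(k+1)$ and $L(h)=\log^r(e+h)$, (A) holds if and only if $r<s$.

If $L$ is unbounded and $a(k)=1/L(k)$, then $L(\ell(u))\ge1/u$, and (A) fails for every $F$. So the horizons of order $h$ in Theorem~\ref{Main}(i) are the longest ones which need no mixing rate, even for bounded or Gaussian marginals.
\end{example}

\begin{example}[Semiexponential horizons]
Suppose $-\log P(|\epsilon_1|>x)\asymp x^r$ and $a(k)=\exp(-k^s)$, where $1/\gamma_0=1/r+1/s>1$. Then $R(u)\asymp\log^{1/\gamma_0}(1/u)$ as $u\to0$, and (A) is equivalent to
$$
  \log T(h)=o(h^{\gamma_0}).
$$
Indeed, this relation gives $L(CR(u))\le u^{-1/2}$ for small $u$. Conversely, (A) and monotonicity imply $L(CR(u))\le1/u$ for every $C$ and all small $u$. For Gaussian marginals and geometric mixing the critical exponent is $\gamma_0=2/3$.
\end{example}

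\begin{example}[Exponential horizons]
The value $\gamma=1$ cannot be admitted in (L). Independent symmetric errors with values $\pm1$ satisfy (A) for every $L$. But for $L(h)=e^h$, a run of $h$ ones occurs before $q_h$ with probability tending to one. For $K(s)=(1-s)^+$ it causes a false alarm at every $c<1/2$. This is the regime of Erd\H{o}s and R\'enyi (1970), which our criterion does not cover.
\end{example}

\section*{References}

\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Adams, T. and Rosenblatt, J. (2023). Moving averages. arXiv:2302.03400.
\item Bellow, A., Jones, R. and Rosenblatt, J. (1990). Convergence for moving averages. {\em Ergodic Theory Dynam. Systems} 10, 43--62.
\item Boniece, B.C., Horv\'ath, L. and Trapani, L. (2026). Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422.
\item Brodsky, B.E. and Darkhovsky, B.S. (1993). {\em Nonparametric Methods in Change-Point Problems.} Kluwer, Dordrecht.
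\item Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.
\item Erd\H{o}s, P. and R\'enyi, A. (1970). On a new law of large numbers. {\em J. Analyse Math.} 23, 103--111.
\item Hoffmann-J{\o}rgensen, J. (1974). Sums of independent Banach space valued random variables. {\em Studia Math.} 52, 159--186.
\item Lai, T.L. (1974). Limit theorems for delayed sums. {\em Ann. Probab.} 2, 432--440.
\item Lanzinger, H. (1998). An almost sure limit theorem for moving averages of random variables between the strong law of large numbers and the Erd\H{o}s--R\'enyi law. {\em ESAIM Probab. Statist.} 2, 163--183.
\item Merlev\`ede, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. {\em Probab. Theory Related Fields} 151, 435--474.
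\item Pergamenchtchikov, S. and Tartakovsky, A.G. (2015). Asymptotically optimal pointwise and minimax quickest change-point detection for dependent data. arXiv:1510.02903.
\item Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz--Zygmund strong laws. {\em Ann. Probab.} 23, 918--937.
\item Rio, E. (2000). {\em Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants.} Springer, Berlin.
\item Steland, A. (2004). Sequential control of time series by functionals of kernel-weighted empirical processes under local alternatives. {\em Metrika} 60, 229--249.
\item Steland, A. (2005). Optimal sequential kernel detection for dependent processes. {\em J. Statist. Plann. Inference} 132, 131--147. arXiv:1001.1830.
\item Steland, A. (2010). Sequential data-adaptive bandwidth selection by cross-validation for nonparametric prediction. arXiv:1010.6202.
\end{list}
\endgroup

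\end{document}
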